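\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\EIF}{\mathsf{EIF}}
\newcommand{\NDE}{\mathsf{NDE}}
\newcommand{\NIE}{\mathsf{NIE}}
\newcommand{\DM}{\ensuremath{\mathsf{DeepMed}}}
\newcommand{\Fnn}{\mathcal{F}_{\mathrm{nn}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{DeepMed by Integer Arithmetic: A Short Proof of\\ Semiparametric Efficiency in Causal Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
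The \DM{} method of Xu, Liu and Liu estimates natural direct and indirect effects by cross-fitting fully connected ReLU networks with bounded parameters. Their main theorem gives semiparametric efficiency when the product of depth and width grows at a prescribed rate. The known routes to it pass through a substantial approximation theorem and an oracle inequality for least squares. We give a short proof from first principles. The input of the network is rounded once, and every later operation is exact. The network then needs just two routines, long multiplication and table lookup. One exponential moment handles least squares, and one identity handles the bias. The proof covers every real smoothness exponent, every covariate law, every positive bound on the parameters, and every balance between depth and width once both exceed a constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

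Deep neural networks (DNNs) are now a common choice for the nuisance functions of semiparametric causal inference. \citet{farrell2021deep} justified this choice for the total effect. \citet{xu2022} treated the Natural Direct and Indirect Effects (NDE/NIE). Their Theorem 6 states that the \DM{} estimators are efficient with no sparsity constraint on the networks, under a smoothness condition that involves only the intrinsic dimension of the nuisance functions. Two things make a complete proof long.

(1) The theorem prescribes only the product of the depth $L$ and the width $K$. The network must therefore hold about $(LK)^2$ Taylor coefficients, although it has only about $LK^2$ parameters. \citet{xu2022} take this step from \citet[Theorem 1.1]{lu2021}, and combine it with an entropy bound of \citet{suzuki2019} and an oracle inequality of \citet{jiao2023}.

(2) The parameters must stay bounded and the smoothness may be fractional, whereas the theorem of \citet{lu2021} is stated for integer smoothness and unrestricted parameters. Later work covers real smoothness \citep{yang2024} and controls the parameters \citep{ou2024cover,naglerlanger2026}. The closest result we know is that of \citet{nagler2026}, who obtains the sharp uniform rate with parameters bounded by one and simplifies the standard components along the way. The constructions of \citet{lu2021}, \citet{naglerlanger2026} and \citet{nagler2026} each combine piecewise-linear interpolation, bit extraction, approximate monomial networks, and a median construction that repairs the cell boundaries.

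Efficiency requires only an $L_2$ bound that holds in probability, and it is insensitive to logarithmic factors. We use this freedom to prove the whole theorem (Theorem \ref{thm:main} below) without any of those results. The simplifications are as follows.
\begin{itemize}
\item For approximation, we round the input to a fine grid and evaluate a piecewise polynomial with rational coefficients \emph{exactly}. A single recursion (Lemma \ref{lem:arith}) rounds, locates the cell, extracts digits and multiplies. An explicit formula stores the coefficients (Lemma \ref{lem:table}). There is no interpolation theorem, no sawtooth approximation of the square, no propagation of errors through approximate products, and no median network.
\item For estimation, a one-line exponential moment bound, summed over a finite set of networks, takes the place of the oracle inequality. It needs no symmetrization, localization or truncation of the noise.
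\item For inference, the bias is read off from one identity for two weights. We also write out the proof that the variance estimators are consistent.
\end{itemize}

The individual devices have precedents; our contribution is the reduction of the theorem to so few of them. Multiplication by digits appears in \citet{liang2017} and \citet{safran2017}. Packing many values into one weight goes back to \citet{bartlett1998} and entered approximation theory with \citet{yarotsky2018}. Leaving digits unused to make decoding stable is an idea of \citet{siegelmann1995}, used for bounded networks by \citet{ou2024three} and \citet{nagler2026}. That two adjacent layers can store a quadratic number of values is well known \citep[e.g.,][]{yun2019}. \citet{fan2026} realize rational piecewise polynomials exactly in the different setting of super-expressive networks. We average over shifts of a grid as in \citet{voigtlaender2019}, and trade weight size for depth as in \citet{vardi2022} and \citet{ou2024three}. The exponential moment argument follows \citet{barron1991} and \citet{zhang2006}. The bias and cross-fitting arguments are versions of those in \citet{tchetgen2012}, \citet{chernozhukov2018} and \citet{farbmacher2022}.

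\section{NDE and NIE: definition, identification, and estimation}
\label{sec:mediation}

\subsection{The causal parameters}

We observe $N$ independent copies of $O=(X,D,M,Y)$, whose law is fixed. Here $X\in[0,1]^p$ is the covariate vector, $D\in\{0,1\}$ the treatment, $M$ the mediator and $Y$ the outcome. As in the theory of \citet[Section 3.2]{xu2022}, $M$ is binary. With potential outcomes $M(d)$ and $Y(d,m)$, put $\phi(d,d')=\E[Y(d,M(d'))]$. The targets are
\[
\tau_{tot}=\phi(1,1)-\phi(0,0),\qquad \tau_{\NDE}(d)=\phi(1,d)-\phi(0,d),\qquad \tau_{\NIE}(d)=\phi(d,1)-\phi(d,0).
\]

\subsection{Multiply-robust estimators}
\label{sec:semi}

The nuisance functions are $a(d|x)=\Pr(D=d\mid X=x)$, $f(m|x,d)=\Pr(M=m\mid X=x,D=d)$ and $\mu(x,d,m)=\E[Y\mid X=x,D=d,M=m]$. We number the assumptions as \citet{xu2022} do. They are imposed for all $d,d',m\in\{0,1\}$.
\begin{itemize}
\item[i.] \textbf{Consistency}: $M=M(D)$ and $Y=Y(D,M)$.
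\item[ii.] \textbf{Ignorability}: $Y(d,m)\perp D\mid X$; \ $Y(d,m)\perp M\mid X,D$; \ $M(d)\perp D\mid X$; \ $Y(d,m)\perp M(d')\mid X$.
\item[iii.] \textbf{Positivity}: $a$ and $f$ take values in $[c,1-c]$ for some $c>0$.
\item[iv.] $\mu$ takes values in $[-R,R]$ for some $R>0$.
\item[v.] The estimators of $a,f,\mu$ take values in the same respective intervals.
\end{itemize}
Fix $d,d'$ and abbreviate
\[
\mu_d=\mu(X,d,M),\quad \eta=\sum_m\mu(X,d,m)f(m|X,d'),\quad
\omega_1=\frac{\one\{D=d'\}}{a(d'|X)},\quad
\omega_2=\frac{\one\{D=d\}\,f(M|X,d')}{a(d|X)\,f(M|X,d)}.
\]
The last part of ii gives $\E[Y(d,M(d'))\mid X]=\sum_m\E[Y(d,m)\mid X]\Pr(M(d')=m\mid X)$. By i and the rest of ii, this sum is $\eta$. Thus $\phi(d,d')=\E\eta$, the usual mediation formula. Set
\begin{equation}\label{eq:psi}
\psi_{d,d'}(O)=\omega_2(Y-\mu_d)+\omega_1(\mu_d-\eta)+\eta.
\end{equation}
In the nonparametric model, $\EIF_{d,d'}=\psi_{d,d'}-\phi(d,d')$ is the efficient influence function of $\phi(d,d')$ \citep{tchetgen2012}. We use this fact only to call the limiting variances below efficiency bounds.

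Throughout, $\|\cdot\|$ is the $L_2$ norm over a fresh observation, and $\lesssim$ hides constants that do not depend on the sample size or the network size. Let $\tilde a,\tilde f,\tilde\mu$ be estimators computed from a training sample, and let $\tilde\psi_{d,d'}$ be \eqref{eq:psi} with these estimators substituted. Put $r_a=\|\tilde a-a\|$, $r_f=\|\tilde f-f\|$ and $r_\mu=\|\tilde\mu-\mu\|$. Let $\mathbb{P}_n$ denote the average over $n$ observations independent of the training sample.

\begin{proposition}\label{prop:bias}
Suppose that i--v hold and that $\E[Y^2\mid X]$ is bounded. If $r_a+r_f+r_\mu=o_p(1)$ and $r_ar_f+r_fr_\mu+r_ar_\mu=o_p(n^{-1/2})$, then
\[
\mathbb{P}_n(\tilde\psi_{d,d'}-\psi_{d,d'})=o_p(n^{-1/2}),\qquad \mathbb{P}_n(\tilde\psi_{d,d'}-\psi_{d,d'})^2=o_p(1).
\]
\end{proposition}

The proof is in Appendix \ref{app:bias}.

\section{Estimation and inference with DeepMed}
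\label{sec:dnn}

\subsection{The networks and the estimator}

Let $\sigma(u)=\max(u,0)$ and $\sigma_b(u)=\sigma(u-b)$, applied coordinatewise. The class $\Fnn(L,K,B)$ consists of the real-valued maps
\[
w\longmapsto W^{(L)}\sigma_{b^{(L)}}\circ\cdots\circ W^{(1)}\sigma_{b^{(1)}}(w)
\]
whose $L-1$ hidden layers have $K$ units each and whose parameters all lie in $[-B,B]$. The number of nonzero parameters is unrestricted.

Each nuisance function is a regression function $g(w)=\E[Z\mid W=w]$ with $W\in[0,1]^{p'}$ and $p'\le p+2$. For $a(1|\cdot)$, $f(1|\cdot)$ and $\mu$, the pair $(W,Z)$ is $(X,D)$, $((X,D),M)$ and $((X,D,M),Y)$ respectively. Take any measurable empirical risk minimizer (ERM) on the training sample,
\begin{equation}\label{eq:erm}
g^\circ\in\operatorname*{arg\,min}_{u\in\Fnn(L,K,B)}\ \sum_i\bigl(Z_i-u(W_i)\bigr)^2,
\end{equation}
and let $\hat g$ be $g^\circ$ clipped to the interval in iii or iv. If the ERM itself satisfies v, as \citet{xu2022} assume, then $\hat g=g^\circ$. Otherwise clipping enforces v, and our proof covers both cases. We set $\hat a(0|\cdot)=1-\hat a(1|\cdot)$, and likewise for $\hat f$.

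\DM{} splits the data into a fixed number $V\ge2$ of folds of size $n=N/V$. For $O_i$ in a given fold, $\hat\psi_{d,d'}(O_i)$ is \eqref{eq:psi} with $\hat a,\hat f,\hat\mu$ trained on the other folds. Each target has the form $\tau=\phi(d_1,d_1')-\phi(d_2,d_2')$. With $\hat\chi=\hat\psi_{d_1,d_1'}-\hat\psi_{d_2,d_2'}$, its estimator and variance estimator are
\[
\hat\tau=\frac1N\sum_{i=1}^N\hat\chi(O_i),\qquad
\hat\sigma^2=\frac1{N^2}\sum_{i=1}^N\hat\chi(O_i)^2-\frac{\hat\tau^2}{N}.
\]

\subsection{Statistical properties: bounded parameters and any balance of depth and width}
\label{sec:stat}

For each of the three regressions we assume:
\begin{itemize}
\item[vi.] The noise $\xi=Z-g(W)$ satisfies $\E[e^{\lambda\xi}\mid W]\le e^{\kappa^2\lambda^2/2}$ for some $\kappa>0$ and all real $\lambda$.
\end{itemize}
This is implied by the corresponding assumption of \citet{xu2022}, in which $\xi$ is also independent of $W$. It holds automatically when $Z$ is binary.

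Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. The H\"older ball $\calH_k(\alpha;C)$ consists of the functions on $[0,1]^k$ whose derivatives of order at most $r$ are bounded by $C$, those of order $r$ being $(\alpha-r)$-H\"older with constant $C$. Any function that is $\alpha$-H\"older in the convention of \citet{xu2022} lies in such a ball. We write $g\in\calH_k^\dag(\alpha;C)$ if $g(w)=h(\Gamma w)$ for some $h\in\calH_k(\alpha;C)$ and an unknown matrix $\Gamma$. It is understood that $\Gamma W$ lies in the domain of $h$. Using another cube as that domain would only add an affine map in front of our construction.

\begin{lemma}\label{lem:rate}
Let $B>0$. There is a constant $c_0=c_0(\alpha,k,B)$ with the following property. If iii, iv and vi hold, $g\in\calH_k^\dag(\alpha;C)$, $L,K\ge c_0$ and $LK\asymp n^{\frac{k}{2(k+2\alpha)}}$, then
\[
\|\hat g-g\|=O_p\Bigl(n^{-\frac{\alpha}{2\alpha+k}}(\log n)^{\frac12+\frac{4\alpha}{k}}\Bigr).
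\]
\end{lemma}

With Proposition \ref{prop:bias}, this yields Theorem 6 of \citet{xu2022}.

\begin{theorem}\label{thm:main}
Assume i--vi and fix any $B>0$. Suppose that $g\in\calH_k^\dag(\alpha_g;C)$ for each $g\in\{a,f,\mu\}$, and that
\begin{equation}\label{eq:rate}
\frac{\alpha_g}{2\alpha_g+k}+\frac{\alpha_{g'}}{2\alpha_{g'}+k}>\frac12
\qquad\text{for }(g,g')=(a,f),\ (f,\mu),\ (a,\mu).
\end{equation}
Fit each $g$ over $\Fnn(L_g,K_g,B)$, where $L_gK_g\asymp n^{\frac{k}{2(k+2\alpha_g)}}$ and $L_g,K_g\ge c_0(\alpha_g,k,B)$. Let $\tau$ be any of $\tau_{tot},\tau_{\NDE}(d),\tau_{\NIE}(d)$. Let $\EIF=\EIF_{d_1,d_1'}-\EIF_{d_2,d_2'}$ be its efficient influence function and $\Sigma=\E[\EIF^2]$ its efficiency bound. Then
\[
\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\EIF(O_i)+o_p(1)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Sigma),
\qquad N\hat\sigma^2\xrightarrow{\ p\ }\Sigma.
\]
Consequently $\hat\sigma^{-1}(\hat\tau-\tau)\xrightarrow{\mathcal L}\mathcal N(0,1)$ whenever $\Sigma>0$.
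\end{theorem}

Both results are proved in Appendix \ref{app:holder}.

\begin{remark}[Comparison with the original statement]
We have written out two conventions that are implicit in the original theorem. First, studentizing presupposes $\Sigma>0$. Second, depth and width must exceed a constant. \citet{xu2022} impose this in the approximation lemma of their Appendix C, and Section \ref{sec:example} shows that it cannot be dropped. Neither $L_g$ nor $K_g$ has to diverge, so fixed depth and fixed width are both included. Condition \eqref{eq:rate} is equivalent to the original one, which has $\frac12+\epsilon$ on the right for some $\epsilon>0$.
\end{remark}

\begin{remark}[What is given up]
Lemma \ref{lem:rate} is a bound in probability with a crude logarithmic factor. We do not claim the expectation bound in Lemma 5 of \citet{xu2022}, nor the sharp rates of \citet{nagler2026}. Theorem \ref{thm:main} loses nothing by this, because \eqref{eq:rate} is strict.
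\end{remark}

\section{A synthetic example}
\label{sec:example}

This example, which the proof does not use, shows that a condition on $LK$ alone is insufficient. Let $X$ be uniform on $[0,1]^2$, let $D,M$ be fair coins, and let $\xi$ be standard normal, all independent. Set $Y=\mu(X)+\xi$ with $\mu(x)=(2x_1-1)(2x_2-1)$, and let the potential outcomes equal the observed ones. The assumptions on the law hold with $k=2$ and all $\alpha_g=2$, and the efficiency bound for $\tau_{tot}$ is $4$. Fit $a$ and $f$ as in Theorem \ref{thm:main}, but take $L_\mu=1$ or $K_\mu=1$.

Then $\hat\mu$ is a monotone function of a sum of univariate functions, and so is $\bar\mu(x)=\frac14\sum_{d,m}\hat\mu(x,d,m)$. Hence $\bar\mu(x_1,x_2)-\bar\mu(1-x_1,x_2)$ cannot take both signs as $x_2$ varies. On the four points obtained from $x$ by the reflections $x_i\mapsto1-x_i$, the signs of $\mu$ form a checkerboard. So $\bar\mu$ errs by at least $|\mu(x)|$ at one of them, and $\|\bar\mu-\mu\|^2\ge\|\mu\|^2/4=1/36$.

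By Lemma \ref{lem:rate}, $\hat a$ and $\hat f$ converge to $1/2$. In each fold, $\hat\chi$ is therefore within $o_p(1)$ in $L_2$ of $2(2D-1)(Y-\bar\mu(X))$. Given the training sample, this variable has mean zero, variance at least $4+1/9$ and a bounded fourth moment. Thus $N\hat\sigma^2\ge4+1/9-o_p(1)$, and the conclusion of the theorem fails.

\section{Conclusion and Discussion}

The efficiency of \DM{} rests on one property of the networks: up to logarithmic factors, they can look up $(LK)^2$ integers and do a bounded amount of exact arithmetic on them. Smoothness enters only through Taylor's theorem. Like the original result, ours concerns exact minimizers of the empirical risk. The networks we build depend on finely tuned weights, and the proof does not suggest that gradient methods would find them. The gap between theory and training reported by \citet{xu2022} is thus left as it was.

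\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{The bias of sample-splitting estimators}
\label{app:bias}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Condition on the training sample and drop the subscripts of $\psi$. For $g\in\{a,f,\mu\}$, let $e_g(X)$ be the largest value of $|\tilde g-g|$ at $X$ over the binary arguments. Each value of $(D,M)$ has probability at least $c^2$ given $X$, so $\|e_g\|\le r_g/c$. By iii--v,
\[
|\tilde\omega_1-\omega_1|\lesssim e_a,\qquad |\tilde\omega_2-\omega_2|\lesssim e_a+e_f,\qquad
|\tilde\psi-\psi|\lesssim(1+|Y|)(e_a+e_f+e_\mu).
\]
Since $\E[Y^2\mid X]$ is bounded, $\|\tilde\psi-\psi\|\lesssim r_a+r_f+r_\mu=o_p(1)$.

For every bounded function $u$, the definition of the weights gives
\[
\E[\omega_1u(X,M)\mid X]=\E[\omega_2u(X,M)\mid X]=\sum_m u(X,m)f(m|X,d').
\]
Taking $u$ to be $\mu_d$, $\tilde\mu_d$ and $\tilde\eta$ in turn, we get $\E[\omega_2Y]=\E[\omega_2\mu_d]=\phi$, $\E[\omega_2\tilde\mu_d]=\E[\omega_1\tilde\mu_d]$ and $\E[\omega_1\tilde\eta]=\E\tilde\eta$. Therefore $\E[\omega_2(Y-\tilde\mu_d)+\omega_1(\tilde\mu_d-\tilde\eta)+\tilde\eta]=\phi$, and in the same way $\E\psi=\phi$. Subtracting from $\E\tilde\psi$,
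\[
\E[\tilde\psi-\psi]=\E[(\tilde\omega_2-\omega_2)(Y-\tilde\mu_d)]+\E[(\tilde\omega_1-\omega_1)(\tilde\mu_d-\tilde\eta)].
\]
Only $D=d$ contributes to the first term, so conditioning on $(X,D,M)$ replaces $Y$ by $\mu_d$. Only $D=d'$ contributes to the second, so conditioning on $(X,D)$ replaces $\tilde\mu_d-\tilde\eta$ by $\sum_m\tilde\mu(X,d,m)(f-\tilde f)(m|X,d')$, which is at most $2Re_f$ in absolute value. By Cauchy--Schwarz,
\[
|\E[\tilde\psi-\psi]|\lesssim(r_a+r_f)r_\mu+r_ar_f=o_p(n^{-1/2}).
\]
The conditional variance of $\mathbb{P}_n(\tilde\psi-\psi)$ is at most $\|\tilde\psi-\psi\|^2/n$, and the conditional mean of $\mathbb{P}_n(\tilde\psi-\psi)^2$ is $\|\tilde\psi-\psi\|^2$. Chebyshev's and Markov's inequalities give the two claims.
\end{proof}

\section{H\"older functions, integer arithmetic and the ERM}
\label{app:holder}

\subsection{Two exact routines}

Write $[j]=\{0,\dots,j-1\}$ and $\{y\}=y-\lfloor y\rfloor$. Fix integers $s,t\ge2$, which will play the roles of width and depth, and put
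\[
q=st,\qquad \ell=\lceil\log_s q\rceil\le3\log_2t,\qquad A=q^\gamma,
\]
where $\gamma\ge2$ is a fixed integer. Constants in this subsection depend only on $\gamma$.

A \emph{step} is an update of $O(1)$ real variables by a ReLU network with one to three hidden layers, $O(s)$ units per layer, and parameters of size at most $q^{O(1)}$. It begins and ends with an affine map. Within a step, $y=\sigma(y)-\sigma(-y)$ carries a value through a layer, and $|y|=\sigma(y)+\sigma(-y)$. Merging adjacent affine maps turns any $T$ consecutive steps into one network of depth $O(T)$, width $O(s)$ and parameters of size $q^{O(1)}$.

\begin{lemma}[Long multiplication]\label{lem:arith}
There is a sequence of $O(\ell)$ steps that maps $(y,z)$ to $z\lfloor y\rfloor$ whenever $0\le y<A$, $\{y\}\le1-1/A$ and $|z|\le A$.
\end{lemma}

\begin{proof}
For $|z|\le A$, the gate $G(u,z)=\sigma(2A^2u+A+z)-\sigma(2A^2u+A)$ equals $z$ if $u\ge0$, and $0$ if $u\le-1/A$. Start from $S=0$, and for $j=\gamma\ell-1,\dots,0$ perform the step
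\[
(y,S)\leftarrow\Bigl(y-s^j\sum_{i=1}^{s-1}G(y-is^j,1),\ \ S+s^j\sum_{i=1}^{s-1}G(y-is^j,z)\Bigr).
\]
Its parameters have size $q^{O(1)}$ because $A\le s^{\gamma\ell}\le A^2$. Suppose that before step $j$ we have $0\le y<s^{j+1}$ and $\{y\}$ has its initial value, as is true at the start. Then no $y-is^j$ lies in $(-1/A,0)$, so the two sums equal $\lfloor y/s^j\rfloor$ and $z\lfloor y/s^j\rfloor$. The step thus reduces $y$ modulo $s^j$, which continues the induction, and adds to $S$ the amount removed times $z$. The total amount removed is the integer part of the input.
\end{proof}

Taking $z=1$ gives the floor, and taking an integer $y$ gives an exact product. Taking $y=i/i'$ gives division with remainder of any $i\in[A]$ by a fixed integer $1\le i'\le A$, since $\{i/i'\}\le1-1/i'$.

\begin{lemma}[Table lookup]\label{lem:table}
Every function $F:[q^2]\to[A]$ is computed exactly by $O(t\ell)$ steps.
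\end{lemma}

\begin{proof}
Three divisions with remainder turn the argument into its mixed-radix digits $(u,v,l,j)\in[s]^2\times[t]^2$. Pack the values of $F$ into the numbers
\[
\theta_{uvl}=\sum_{j'\in[t]}F(u,v,l,j')\,(2A)^{-j'}.
\]
They lie in $[0,A)$, because $(A-1)\sum_{j'\ge1}(2A)^{-j'}<1/2$. For $0\le y\le A$ and an integer $e\ge0$, we have $\sigma(y-Ae)=y\one\{e=0\}$. Hence
\[
\theta_{uvl}=\sum_{l'\in[t]}\ \sum_{v'\in[s]}\sigma\Bigl(\sum_{u'\in[s]}\theta_{u'v'l'}\,\sigma(1-|u-u'|)-A|v-v'|-A|l-l'|\Bigr).
\]
For each $l'$, adding the sum over $v'$ to a running total is a single step. Its first layer forms the absolute values, its second forms the $s$ inner units, which all $v'$ share, and its third forms the $s$ outer units. So $t$ steps produce $\theta=\theta_{uvl}$.

Now start from $S=0$, and for $j'=0,\dots,t-1$ perform in order
\[
y\leftarrow\lfloor\theta\rfloor,\qquad S\leftarrow S+\sigma(y-A|j-j'|),\qquad \theta\leftarrow2A(\theta-y).
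\]
At the start of round $j'$, the number $\theta$ has integer part $F(u,v,l,j')$ and fractional part below $1/2$. Lemma \ref{lem:arith} therefore supplies the floor in $O(\ell)$ steps. At the end $S=F(u,v,l,j)$.
\end{proof}

\subsection{Approximation with bounded parameters}

\begin{lemma}\label{lem:approx}
Let $B>0$ and $g\in\calH_k^\dag(\alpha;C)$, the law of $W$ being arbitrary. There is $c_0=c_0(\alpha,k,B)$ such that, for all $L,K\ge c_0$, some $\bar g\in\Fnn(L,K,B)$ satisfies
\[
\|\bar g-g\|\lesssim\bigl(LK/\log^2L\bigr)^{-2\alpha/k}.
\]
\end{lemma}

\begin{proof}
For any $s,t\ge2$ we build a network with parameters in $[-B,B]$ and error $\lesssim q^{-2\alpha/k}$. It can be given any width of at least $c_1s$ and any depth of at least $c_1t\log^2t$, where $c_1=c_1(\alpha,k,B)\ge1$. The lemma follows on taking $s=\lfloor K/c_1\rfloor$ and $t=\lfloor L/(c_1\log^2L)\rfloor$, with $c_0$ so large that $s\ge2$ and $2\le t\le L$.

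Write $g(w)=h(x)$ with $x=\Gamma w$, and put
\[
J=\lfloor q^{2/k}\rfloor,\qquad Q=q^{2\lceil\alpha\rceil}\ge J,\qquad A=Q^{\lceil\alpha\rceil+2}.
\]
For $j\in[J]^k$, expand the Taylor polynomial of $h$ at $j/J$ in monomials, as $T_j(x)=\sum_{|\nu|<\alpha}\beta_{j\nu}x^\nu$. The $\beta_{j\nu}$ are bounded uniformly in $j$ and $q$. The zero network handles any bounded range of $q$. So we may assume that $q$ exceeds all $|\beta_{j\nu}|$, the absolute values of the entries of $\Gamma$, and $R_0=\sup|h|$.

\emph{Rounding.} Given a shift $U\in[0,1)$, call $w$ bad if $\{Qx_i+U\}>1-Q^{-2}$ for some $i\le k$. For each $w$, this happens on a set of shifts of measure at most $kQ^{-2}$. By Fubini's theorem we can fix $U$ with $\Pr(W\text{ is bad})\le kQ^{-2}$. Define
\[
y_i=\lfloor Qx_i+U\rfloor\in[Q+1],\qquad j_i=\Bigl\lfloor\frac{Jy_i}{Q+1}\Bigr\rfloor\in[J],\qquad
g^*(w)=\sum_{|\nu|<\alpha}\frac{\lfloor Q\beta_{j\nu}\rfloor\,y^\nu}{Q^{1+|\nu|}}.
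\]
Then $\|y/Q-x\|_\infty\le1/Q$ and $\|y/Q-j/J\|_\infty\le2/J$. Compare $g^*(w)$ successively with $T_j(y/Q)$, $h(y/Q)$ and $h(x)$. By Taylor's theorem,
\[
|g^*(w)-g(w)|\lesssim Q^{-1}+J^{-\alpha}+Q^{-\min(\alpha,1)}\lesssim q^{-2\alpha/k}.
\]

\emph{Evaluation.} If $w$ is not bad, Lemma \ref{lem:arith} computes $y$ and then $j$. For each $\nu$, Lemma \ref{lem:table} maps the address $\sum_ij_iJ^{i-1}\in[q^2]$ to $\lfloor Q\beta_{j\nu}\rfloor+qQ\in[A]$. Subtract $qQ$, and use Lemma \ref{lem:arith} to multiply by the $|\nu|$ factors of $y^\nu$ one at a time. All partial products have size at most $qQ^{1+|\nu|}\le A$. Thus $O(t\ell)$ steps compute $g^*(w)$ exactly, with $\Gamma$ merged into the first affine map. A last step, $z\mapsto\sigma(z+R_0)-\sigma(z-R_0)-R_0$, clips the output to $[-R_0,R_0]$; call the result $\bar g$. Clipping does not increase the error, and it caps the error at bad points by $2R_0$. Hence
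\[
\|\bar g-g\|\lesssim q^{-2\alpha/k}+Q^{-1}\lesssim q^{-2\alpha/k}.
\]

\emph{Rescaling.} Append a hidden layer made of $s'=\lceil s/B\rceil$ copies each of $\sigma(\bar g)$ and $\sigma(-\bar g)$. The network now has $T=O(t\ell)$ hidden layers and parameters of size at most $B\Lambda$, where $1\le\Lambda\le q^{O(1)}$. For each $i\le T$, divide the weights entering hidden layer $i$ by $\Lambda$ and its biases by $\Lambda^i$. All parameters then lie in $[-B,B]$, and by the homogeneity of $\sigma$ the values in layer $i$ are divided by $\Lambda^i$.

To restore the scale, append more layers shaped like the last one. Each unit sums the $s'$ preceding copies of its own kind with weight $\lambda/s'\le B$, which multiplies the values by any chosen $\lambda\in[1,s]$. Then $T\lceil\log_s\Lambda\rceil=O(t\ell^2)$ layers recover the factor $\Lambda^T$, and output weights $\pm1/s'$ return $\bar g$. The width is $O(s)$ and the depth is $O(t\log^2t)$, with constants depending only on $\alpha,k,B$. Layers with $\lambda=1$ and zero units increase the depth and width at will. Finally, $w$ has nonnegative coordinates, so the initial map $\sigma_{b^{(1)}}$ in the definition of $\Fnn$ is the identity when $b^{(1)}=0$.
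\end{proof}

\subsection{Estimation and efficiency}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
The training sample has $(V-1)n$ points. Since $V$ is fixed, we may write $n$ for this number.

\emph{A finite set of networks.} A network in $\Fnn(L,K,B)$ has $P\lesssim LK^2$ parameters. Put $K_*=(K+p'+1)(B+1)$. On $[0,1]^{p'}$ every unit is bounded by $K_*^L$, and every layer is $K_*$-Lipschitz in the maximum norm. Changing one parameter by $\delta$ within $[-B,B]$ thus changes the output by at most $K_*^{2L}\delta$. Rounding all parameters to a grid of mesh $1/(nPK_*^{2L})$ gives a finite set $\mathcal U$ that approximates every network uniformly to within $1/n$, and
\[
\log|\mathcal U|\lesssim LK^2\bigl(L\log K_*+\log(nP)\bigr)\lesssim(LK)^2\log n.
\]

\emph{An exponential moment.} For a fixed function $u$, put $\Delta=u(W)-g(W)$ and $\rho(u)=\E\min(1,\Delta^2)$, and let
\[
\mathcal S(u)=\sum_i\bigl\{(Z_i-u(W_i))^2-\xi_i^2\bigr\}=\sum_i(\Delta_i^2-2\xi_i\Delta_i).
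\]
With $\lambda=1/(4\kappa^2)$ and $c_2=1-e^{-\lambda/2}$, Assumption vi and convexity give
\[
\E\bigl[e^{-\lambda(\Delta^2-2\xi\Delta)}\mid W\bigr]\le e^{-\lambda\Delta^2/2}\le1-c_2\min(1,\Delta^2).
\]
By independence, $\E\exp\{c_2n\rho(u)-\lambda\mathcal S(u)\}\le1$. Sum over $\mathcal U$ and apply Markov's inequality. For any $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:union}
c_2n\rho(u)\le\lambda\mathcal S(u)+\log|\mathcal U|+z\qquad\text{for all }u\in\mathcal U.
\end{equation}

\emph{The minimizer.} Choose $u\in\mathcal U$ within $1/n$ of $g^\circ$. Take $\bar g$ from Lemma \ref{lem:approx} and put $\varepsilon=\|\bar g-g\|$. By \eqref{eq:erm}, $g^\circ$ fits the data at least as well as $\bar g$ and at least as well as the zero network. With Cauchy--Schwarz this gives
\[
\mathcal S(u)\le\mathcal S(g^\circ)+\frac2n\sum_i|Z_i-g^\circ(W_i)|+\frac1n
\le\mathcal S(\bar g)+2\Bigl(\frac1n\sum_iZ_i^2\Bigr)^{1/2}+1.
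\]
The right side is $O_p(n\varepsilon^2+1)$, because $\E Z^2<\infty$ and $\E|\mathcal S(\bar g)|\le n\varepsilon^2+2\kappa\sqrt n\,\varepsilon$. Since $\hat g$ is $g^\circ$ clipped to a bounded interval containing the values of $g$, we have $|\hat g-g|\lesssim\min(1,|u-g|)+1/n$. So \eqref{eq:union} yields
\[
\|\hat g-g\|^2=O_p\Bigl(\Bigl(\frac{LK}{\log^2L}\Bigr)^{-4\alpha/k}+\frac{(LK)^2\log n}{n}\Bigr).
\]
Substituting $LK\asymp n^{\frac{k}{2(k+2\alpha)}}$ and $\log L\lesssim\log n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:rate} and \eqref{eq:rate}, in each fold the three errors are $o_p(1)$ and their pairwise products are $o_p(n^{-1/2})$. By iv and vi, $\E[Y^2\mid X]\le R^2+\kappa^2$. Apply Proposition \ref{prop:bias} in each of the $V$ folds and average. With $\chi=\psi_{d_1,d_1'}-\psi_{d_2,d_2'}=\EIF+\tau$, we obtain
\[
\mathbb{P}_N(\hat\chi-\chi)=o_p(N^{-1/2}),\qquad \mathbb{P}_N(\hat\chi-\chi)^2=o_p(1).
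\]
The first relation is the stated expansion of $\hat\tau$. The central limit theorem applies to it because $\E\chi=\tau$ and $\E\chi^2<\infty$. The second relation, the triangle inequality in $L_2(\mathbb{P}_N)$ and the law of large numbers give $\mathbb{P}_N\hat\chi^2\to\E\chi^2$ in probability. Hence $N\hat\sigma^2=\mathbb{P}_N\hat\chi^2-\hat\tau^2\to\Sigma$ in probability, and Slutsky's lemma gives the studentized limit when $\Sigma>0$.
\end{proof}

\end{document}
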